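\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry,enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\peak}{\mathcal{B}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Detection threshold of the boundary indicator]{Detection threshold of the locally linear embedding boundary indicator at singular points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The boundary detection algorithm BD-LLE of Kuo and Wu thresholds an indicator built from the barycentric coordinates of locally linear embedding. Its analysis assumes a smooth $d$-dimensional manifold with boundary. We ask how small the indicator can remain near a point where this model fails, such as a crease, a junction, or the tip of a cone. We prove that near every conical singularity which does not lie in a $d$-plane, the indicator reaches at least $c_0/\ell$. Here $\ell$ is the codimension of the singularity within the data set and $c_0>0$ is an absolute constant. The bound does not depend on the angles, the sampling density, or the ambient dimension. The order $1/\ell$ is optimal and is attained by the Simons cone. We also show that a crease of any angle has exactly the indicator value of a smooth boundary, and that a convex corner has a larger one. As a consequence, BD-LLE with one fixed threshold consistently recovers the singular set of a space with conical singularities, in both the $\epsilon$-radius ball scheme and the $K$-nearest neighbor scheme.
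\end{abstract}

\keywords{Manifold learning; Singularity detection; Boundary detection; Locally linear embedding; Local covariance matrix; Mehler kernel; Simons cone.}

\maketitle

\section{Introduction}
A manifold with boundary is a common model for the low-dimensional structure of a data set. Many data sets fit it only away from a smaller subset. Filaments branch, scanned surfaces have edges and corners, and several sheets may pass through the same point. A method designed for manifolds is usually run without knowing whether such points are present, so it is useful to know what it does when they are.

Kuo and Wu \cite{KW} proposed BD-LLE, a boundary detection algorithm based on locally linear embedding (LLE) \cite{RS}. It assigns a \emph{boundary indicator} (BI) to each sample point. On a smooth manifold, the BI tends to $0$ in the interior and to a positive constant on the boundary, and this constant depends neither on the curvature nor on the sampling density. The BI measures the local mean against the local covariance matrix, so a small displacement counts heavily when the data are thin in its direction. This feature suggests the question of this work: \emph{how faint can a singularity appear to the boundary indicator?} For the length of the local mean the question is empty, because the signal of a crease vanishes as the crease opens flat. For the BI there is no evident small parameter. There is no evident lower bound either, since the sheets of a junction can balance one another.

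Our contributions are the following. The main result, Theorem \ref{thm:main}, answers the question for conical singularities up to an absolute constant. Among all singularities which do not lie in a $d$-plane and have codimension at most $\ell$ within the data set, the smallest possible peak of the BI lies between $c_0/\ell$ and $6/\ell$. The lower bound requires nothing beyond invariance under dilations. The upper bound comes from the Simons cone of minimal surface theory \cite{Simons}. Theorem \ref{thm:corner} shows that the boundary value found in \cite{KW} is the exact minimum over convex corners, and that it is also the value on every crease. Theorem \ref{thm:cons} turns these bounds into a consistent estimator of the singular set, with a threshold that can be fixed before the data are seen.

We briefly review the related work on detection. The asymptotic theory of the barycentric coordinates was developed by Wu and Wu \cite{WW18,WW23}. On smooth manifolds, boundary detection with guarantees is also studied in \cite{AAL,AC,CPS}, and the test of \cite{AC} uses the length of the local mean. The closest works on singular spaces are those of Belkin, Que, Wang and Zhou \cite{BQWZ} and of Andersson and Avelin \cite{AA}. They describe the graph Laplacian near places where smooth pieces end or meet, through formulas that involve the angle between the pieces. Persistent homology is used to find singular points in \cite{STHN}. The HADES algorithm \cite{LON} is proved to be correct for two transversely intersecting manifolds of equal dimension. Recently, Hickok et al.\ \cite{HGAB} observed that their boundary score takes intermediate values near transverse intersections, and proved concentration bounds on balls and half balls. To our knowledge, none of these works gives a lower bound that is uniform over the shape of the singularity.

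Local means have also been studied in geometric measure theory. The measures whose local means vanish identically are the symmetric measures of Mattila \cite{Mattila} and Mattila and Preiss \cite{MP}. A square function of the local means characterizes rectifiability; see Villa \cite{Villa} and the references there. The qualitative fact that a symmetric cone lies in a plane follows from a Gaussian moment computation in the manner of Preiss \cite{Preiss}, and we do not claim it as new. We recall the computation in Section \ref{sec:main} and explain why the optimal order needs a different argument. Our argument uses the nonnegativity of the coefficients in an expansion of a positive definite kernel, a device familiar from the theory of spherical codes \cite{DGS}.

The paper is organized as follows. Section \ref{sec:review} reviews the BI. Section \ref{sec:setup} introduces the model and formulates the question. Section \ref{sec:theory} states the theorems, Section \ref{sec:examples} works out three examples, and Section \ref{sec:discussion} lists what remains open. The proofs are in the appendices. Table \ref{tab} collects the notation.

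\begin{table}[ht]
\caption{Notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline Symbol & Meaning\\ \hline\hline
$\mu$, $M$, $\Sigma$ & The sampling measure, its support in $\R^p$, and its singular set\\
$\mathcal X=\{z_i\}_{i=1}^n$ & The point cloud\\
$\Ball(z,r)$, $\Haus^d$ & The closed ball and the $d$-dimensional Hausdorff measure\\
$\nu$, $\ell$ & A $d$-cone and its codimension\\
$B_k$, $B_\nu(z,r)$ & The BI at $z_k$, and the BI of $\nu$ on $\Ball(z,r)$\\
$\peak(\nu)$ & The peak of the BI on $\nu$\\
$b_d$ & The limit of the BI on a smooth boundary\\
\hline
\end{tabular}
\end{table}

\section{Review of the boundary indicator}\label{sec:review}
Let $\mathcal X=\{z_i\}_{i=1}^n\subset\R^p$, and let $z_{k,1},\dots,z_{k,N_k}$ be the neighbors of $z_k$. In the $\epsilon$-radius ball scheme, these are the other points within distance $\epsilon$ of $z_k$. In the $K$-nearest neighbor (KNN) scheme, $\epsilon$ is replaced by the distance from $z_k$ to the $K$-th closest of the other points. Let $G_{n,k}$ be the $p\times N_k$ matrix with columns $z_{k,j}-z_k$, and let $c>0$ be a regularizer. LLE solves $(G_{n,k}^\top G_{n,k}+cI)y_k=\mathbf 1$, and the BI is defined in \cite{KW} as $B_k=1-c\,y_k^\top\mathbf 1/N_k$. We put $B_k=0$ if $N_k=0$.

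By \cite[Proposition 3.1]{KW}, $N_kB_k=(G_{n,k}\mathbf 1)^\top(G_{n,k}G_{n,k}^\top+cI)^{-1}G_{n,k}\mathbf 1$. By the Cauchy--Schwarz inequality, this is the same as
\begin{equation}\label{eq:var}
B_k=\max_{|v|=1}\frac{\big(\sum_j v\cdot(z_{k,j}-z_k)\big)^2}{N_k\big(\sum_j(v\cdot(z_{k,j}-z_k))^2+c\big)}.
\end{equation}
In particular, $0\le B_k\le1$. The theory in \cite{KW} takes $c=n\epsilon^{d+3}$, where $\epsilon$ stands for $(K/n)^{1/d}$ in the KNN scheme. On a smooth manifold with boundary, \cite[Theorems 4.1 and 4.3]{KW} show that the BI approximates a function which vanishes away from the boundary and equals
\[
b_d=\frac{(\E|U_1|)^2}{\E U_1^2},\qquad U\text{ uniform on the unit ball of }\R^d,
\]
on the boundary. For example, $b_1=3/4$. A standard Gaussian vector is the product of $U$ and an independent positive scalar, so $b_d\ge2/\pi$ for all $d$. BD-LLE returns the points with $B_k\ge\frac12\max_iB_i$.

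\section{Singularity detection by the boundary indicator}\label{sec:setup}
\subsection{Setup of the problem}
We describe a singular point by what is seen on zooming in. Throughout, $d$ is a positive integer.

\begin{definition}\
\begin{enumerate}[label=(\arabic*)]
\item A \emph{$d$-cone} is a nonzero Radon measure $\nu$ on $\R^p$ with $\nu(tE)=t^d\nu(E)$ for all $t>0$ and all Borel sets $E$.
\item The translations that preserve $\nu$ form a linear subspace $L$. The \emph{codimension} of $\nu$ is $\ell=d-\dim L$.
\item $\nu$ is \emph{non-planar} if its support is not contained in a $d$-dimensional subspace. It is of \emph{boundary type} if it is a multiple of $\Haus^d|_\Gamma$, where $\Gamma$ is a set of locally finite perimeter in a $d$-dimensional subspace $V$ and $\Haus^d(V\setminus\Gamma)>0$.
\item A measure $\mu$ has the \emph{tangent cone} $\nu$ at $x$ if $r^{-d}\mu(x+r\,\cdot)\to\nu$ vaguely as $r\to0$.
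\end{enumerate}
\end{definition}

A non-planar cone has $1\le\ell\le d$. Creases, and junctions of any number of sheets along a common edge, have $\ell=1$. The tip of a circular cone in $\R^3$ has $\ell=d=2$. The codimension refers to the data set and is unrelated to $p$.

\begin{assumption}\label{ass}
The points $z_1,z_2,\dots$ are i.i.d.\ with law $\mu$, whose support $M\subset\R^p$ is compact. There are a closed set $\Sigma\subset M$ with $\mu(\Sigma)=0$ and an integer $1\le\ell\le d$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item $M\setminus\Sigma$ is a $d$-dimensional $C^2$ submanifold without boundary. On it, $\mu$ has a continuous positive density $P$ with respect to $\Haus^d$.
\item At every point of a dense subset of $\Sigma$, $\mu$ has a tangent cone which is either of boundary type or non-planar with codimension at most $\ell$.
\end{enumerate}
\end{assumption}

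A smooth manifold with boundary satisfies the assumption with $\Sigma=\partial M$. Finite geometric simplicial complexes of pure dimension $d$ satisfy it with $\ell=d$, and so do their images under $C^2$ diffeomorphisms of $\R^p$. Another example is a finite union of compact $C^2$ manifolds with boundary whose tangent planes differ wherever two of them meet. In each case the density may be any continuous positive function. The goal is to recover $\Sigma$ from $\mathcal X$.

\subsection{Relation between the tangent cone and the boundary indicator}
Near a point with tangent cone $\nu$, the sum of squares in \eqref{eq:var} has the scale $n\epsilon^{d+2}$, which is much larger than $c$. This leads to the following limit of the BI.

\begin{definition}
For a $d$-cone $\nu$, a point $z\in\supp\nu$ and $r>0$, let
\begin{equation}\label{eq:Bnu}
B_\nu(z,r)=\sup_{|v|=1}\frac{\big(\int_{\Ball(z,r)}v\cdot(y-z)\,d\nu(y)\big)^2}{\nu(\Ball(z,r))\int_{\Ball(z,r)}(v\cdot(y-z))^2\,d\nu(y)},
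\end{equation}
where $0/0=0$. The \emph{peak} of the BI on $\nu$ is $\peak(\nu)=\sup\{B_\nu(z,r):z\in\supp\nu,\ r>0\}$.
\end{definition}

Since $B_\nu(tz,tr)=B_\nu(z,r)$, the peak is unchanged if we fix $r=1$. It is therefore seen by one run of the algorithm at one scale. The supremum over $z$ cannot be dropped, because the BI vanishes at the vertex of every centrally symmetric cone.

\subsection{Selection of the threshold}
The relative threshold $\frac12\max_iB_i$ can miss a junction when a boundary is present elsewhere; see Section \ref{sec:cross}. We keep the BI and the regularizer of \cite{KW} and change only the last step of the algorithm. For a fixed $\tau>0$, the \emph{detected singular points} are
\[
\widehat\Sigma_n=\{z_k\in\mathcal X:B_k>\tau\}.
\]
The choice of $\tau$ is governed by the faintest singularity, that is, by
\[
\gamma(d,\ell)=\inf\{\peak(\nu):\nu\text{ is a non-planar $d$-cone of codimension at most $\ell$ in some }\R^p\}.
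\]
This family is far from compact. Angles may tend to $0$ or $\pi$, density ratios may diverge, and the number of sheets and the ambient dimension are unbounded.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Analysis of the boundary indicator on non-planar cones}\label{sec:main}
The following theorem determines the order of $\gamma(d,\ell)$. Part (1) is proved in Appendix \ref{app:lower}, and the rest in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:main}
There is an absolute constant $0<c_0\le1/4$ such that the following holds for all $d$ and $p$.
\begin{enumerate}[label=(\arabic*)]
\item Every non-planar $d$-cone $\nu$ in $\R^p$ of codimension $\ell$ satisfies $\peak(\nu)\ge c_0/\ell$. If $\ell=1$, then $\peak(\nu)\ge1/500$.
\item Let $\ell=2h-1$ with $h\ge4$ and $\ell\le d$, and let $\mathcal C=\{(a,b)\in\R^h\times\R^h:|a|=|b|\}$ be the Simons cone. The surface measure $\nu$ of $\mathcal C\times\R^{d-\ell}\subset\R^{d+1}$ satisfies $\peak(\nu)\le2/(\ell-3)$.
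\end{enumerate}
Consequently,
\[
\frac{c_0}{\ell}\le\gamma(d,\ell)\le\frac6\ell\qquad\text{for all }1\le\ell\le d.
\]
\end{theorem}

We discuss the meaning of this result. By (1), the peak is discontinuous at the flat plane: it is $0$ there, and it jumps to at least $c_0/\ell$ under any conical bend, however slight. No choice of angles and densities can balance a junction at all nearby points at once. For sheets meeting along an edge, the bound does not depend on any dimension. By (2), the loss of the factor $\ell$ is real, and it occurs for a hypersurface with uniform density.

We also explain the idea behind (1). Take $\ell=d$ and weight $\nu$ by $e^{-|y-z|^2/2}$. At $z=0$, the second moment matrix $Q$ has trace $\ell$ by homogeneity. If all local means vanish, then differentiation at the vertex gives $Qz=z$ on $\supp\nu$, so the support spans at most $\ell$ dimensions. This is the classical argument. On the Simons cone, however, $Q=\frac{\ell}{\ell+1}I$, so the linear term $(Q-I)z$ accounts only for an indicator of order $\ell^{-2}$ at bounded $z$. To get $\ell^{-1}$, one has to reach $|z|\approx\sqrt\ell$, far from the vertex. We do so by averaging over $z$. Mehler's formula turns the average into a power series with nonnegative coefficients, and the first coefficients of such a series are controlled by its values, with no loss in the dimension.

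\subsection{Analysis of the boundary indicator at corners and creases}
For corners and creases, the constant $b_d$ gives an exact answer. The proof is in Appendix \ref{app:corner}.

\begin{theorem}\label{thm:corner}\
\begin{enumerate}[label=(\arabic*)]
\item Let $\nu$ be the Lebesgue measure on a closed convex cone $\Gamma\subsetneq\R^d$ with nonempty interior. Then $B_\nu(0,1)\ge b_d$, with equality if and only if $\Gamma$ is a half-space.
\item Every $d$-cone of boundary type satisfies $\peak(\nu)\ge b_d$.
\item Let $L\subset\R^p$ be a subspace of dimension $d-1$, let $e_1,\dots,e_N\in L^\perp$ be linearly independent unit vectors, and let $\nu=\sum_iP_i\Haus^d|_{L+\R_+e_i}$ with constants $P_i>0$. Then $B_\nu(0,1)=b_d$.
\end{enumerate}
\end{theorem}

Statement (3) with $N=2$ covers a crease of any angle, with any densities on its two sides. Since $b_d>1/2\ge\frac12\max_iB_i$, the unmodified BD-LLE reports creases and convex corners as boundary in the limit.

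\subsection{Analysis of the detected points in the $\epsilon$-radius ball scheme and the KNN scheme}
We now return to the point cloud. The proof of the next theorem is in Appendix \ref{app:cons}.

\begin{theorem}\label{thm:cons}
Under Assumption \ref{ass}, fix $0<\tau<c_0/\ell$. If $\ell=1$, any $0<\tau<1/500$ may also be used. Construct the BI in the $\epsilon$-radius ball scheme, or in the KNN scheme with $\epsilon:=(K/n)^{1/d}$, and let $c=n\epsilon^{d+3}$. Suppose $\epsilon\to0$ and $n\epsilon^d/\log n\to\infty$. Then, almost surely, $\widehat\Sigma_n$ converges to $\Sigma$ in the Hausdorff distance. If $\Sigma$ is empty, this means that $\widehat\Sigma_n$ is empty for all large $n$.
\end{theorem}

Thus the single threshold $c_0/(2d)$ serves for every space in the model, and it also decides whether $\Sigma$ is empty. Section \ref{sec:simons} shows that the theorem fails for every $\tau>6/\ell$.

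\section{Examples}\label{sec:examples}
\subsection{Shallow crease}
Let two half-planes of density $P$ meet along a $(d-1)$-plane, each raised by an angle $\vartheta$ from the flat position. At a point of the crease, replace the sums in \eqref{eq:var} by $n$ times the corresponding integrals and take $c=n\epsilon^{d+3}$. By symmetry, the best $v$ is the bisector, and the BI equals
\[
b_d\,\frac{P\sigma\sin^2\vartheta}{P\sigma\sin^2\vartheta+\epsilon},\qquad \sigma=\int_{\{u\in\R^d:|u|\le1\}}u_1^2\,du.
\]
The local mean has length at most $\epsilon\sin\vartheta$, but the BI is close to $b_d$ once $\epsilon\ll\vartheta^2$. The angle affects the scale at which the crease appears, and not the limiting value.

\subsection{Crossing lines}\label{sec:cross}
Let $\nu$ be the length measure on the two coordinate axes of $\R^2$. For $z=(t,0)$ with $0\le t\le1$ and $s=\sqrt{1-t^2}$,
\[
B_\nu(z,1)=\frac{s}{1+s}\cdot\frac{st^2}{1/3+st^2},
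\]
and $B_\nu(z,1)=0$ for $t\ge1$. Taking $t=s$, and using $st^2\le2/(3\sqrt3)$, we get $0.21<\peak(\nu)<0.27$. This is below $b_1/2=0.375$, the limit of the relative threshold for two crossing segments.

\subsection{Truncated Simons cone}\label{sec:simons}
Let $\mu$ be the normalized restriction to $\Ball(0,1)$ of the cone in Theorem \ref{thm:main}(2). It satisfies Assumption \ref{ass}, and $0\in\Sigma$. Fix $\tau>2/(\ell-3)$ and $\epsilon\le1/2$. The local moments in \eqref{eq:var} obey a uniform law of large numbers, and the regularizer only lowers the BI. Hence, with probability tending to one, no point of $\Ball(0,1/2)$ is detected. The same is then true if $\epsilon\to0$ slowly enough. For even $\ell\ge8$ we use the cone of codimension $\ell-1$, and for $\ell\le6$ a threshold above $6/\ell$ detects nothing. So Theorem \ref{thm:cons} fails whenever $\tau>6/\ell$.

\section{Discussion}\label{sec:discussion}
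We studied the BI outside the smooth model for which it was designed. Normalization by the local covariance matrix gives it a detection threshold that is uniform over all non-planar cones, and the optimal order of this threshold is the inverse of the codimension. Several questions remain.

Only the order of $\gamma(d,\ell)$ is determined here. We did not optimize $c_0$, and the value given by the proof is too small for practical use. It would be useful to know $\gamma(d,1)$, and whether three sheets meeting at equal angles attain it.

Our lower bound concerns singularities that are visible in the tangent cone. It says nothing about a point where two sheets touch tangentially, or where no tangent cone exists. The proof uses the fact that $\rho z$ lies in the support whenever $z$ does, and we do not know whether the order $1/d$ persists without it.

Finally, Theorem \ref{thm:cons} is asymptotic and assumes noiseless data. The number of neighbors needed to see a peak of height $1/\ell$ in high dimension is left open.

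\appendix

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}
Let $\nu$ be a non-planar $d$-cone of codimension $\ell$. Suppose that
\[
\peak(\nu)\le\delta^2,\qquad 0<\eta:=\delta\sqrt\ell\le1/2.
\]
We derive a contradiction when $\eta$ is at most a small absolute constant, whose square is then $c_0$. Note that $\delta\le\eta$. In this appendix, all constants in $O(\cdot)$ are absolute.

\subsection{Preliminary definitions}
Let $z\in\supp\nu$, $v\in\R^p$ and $\varphi(y)=v\cdot(y-z)$. For every $r>0$,
\[
\Big|\int_{\Ball(z,r)}\varphi\,d\nu\Big|\le\delta\,\nu(\Ball(z,r))^{1/2}\Big(\int_{\Ball(z,r)}\varphi^2\,d\nu\Big)^{1/2}.
\]
Integrating against $re^{-r^2/2}dr$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:G0}
\Big(\int\varphi\,e^{-|y-z|^2/2}d\nu\Big)^2\le\delta^2\int e^{-|y-z|^2/2}d\nu\int\varphi^2e^{-|y-z|^2/2}d\nu.
\end{equation}
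This is the only consequence of the hypothesis that we use.

By translation invariance, $\nu$ is the product of the Lebesgue measure on $L$ and an $\ell$-cone $\nu_0$ on $L^\perp$. The Gaussian weight factorizes, so \eqref{eq:G0} with $z,v\in L^\perp$ is the same inequality for $\nu_0$. Since $\nu$ is non-planar, the cone $\mathcal S=\supp\nu_0$ spans a space of dimension $\ell+\kappa$ with $\kappa\ge1$. We identify this space with $\R^{\ell+\kappa}$.

Let $X$ and $Y$ be independent, with law proportional to $e^{-|y|^2/2}d\nu_0(y)$. By homogeneity, $|X|$ is independent of $X/|X|$ and has the $\chi_\ell$ distribution. Thus $Q=\E XX^\top$ is positive definite with $\tr Q=\ell$. We choose coordinates in which $Q$ is diagonal. Gaussian concentration gives $\E e^{\lambda|X|}\le e^{\lambda\sqrt\ell+\lambda^2/2}$ for $\lambda\ge0$, so
\begin{equation}\label{eq:chi}
\E e^{6\delta|X|}=1+O(\eta).
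\end{equation}
Define
\[
\Theta(z)=\E e^{z\cdot Y-|z|^2/2},\qquad \E_z[\,\cdot\,]=\frac{\E[\,\cdot\;e^{z\cdot Y}]}{\E e^{z\cdot Y}},\qquad \mm(z)=\nabla\log\Theta(z)=\E_z[Y-z].
\]
Then $\Theta(0)=1$, and \eqref{eq:G0} reads
\begin{equation}\label{eq:G}
(v\cdot\mm(z))^2\le\delta^2\,\E_z\big[(v\cdot(Y-z))^2\big]\qquad\text{for all }z\in\mathcal S\text{ and all }v.
\end{equation}
At $z=0$ this gives
\begin{equation}\label{eq:mean}
|\E X|\le\delta\|Q\|^{1/2}\le\eta,
\end{equation}
where $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Lemmas for the density and the covariance}
We first control $\Theta$ along the rays of the cone.

\begin{lemma}\label{lem:ray}
For every unit vector $\theta\in\mathcal S$ and every $t\ge0$,
\[
-\max(2\delta,|\E X|)\le\theta\cdot\mm(t\theta)\le2\delta.
\]
In particular, $\Theta(z)\le e^{2\delta|z|}$ on $\mathcal S$.
\end{lemma}

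\begin{proof}
The function $w(t)=\theta\cdot\mm(t\theta)$ is smooth on $\R$, and the variance of $\theta\cdot Y$ under $\E_{t\theta}$ is $1+w'(t)$. By \eqref{eq:G} with $v=\theta$, we have $w^2\le\delta^2(1+w'+w^2)$ for $t\ge0$. Since $\delta\le1/2$,
\[
w'\ge\frac{w^2}{4\delta^2}-1.
\]
If $w(t)>2\delta$ for some $t\ge0$, then $w$ blows up in finite time, which is impossible. Also $w'>0$ wherever $w<-2\delta$, so $w\ge\min(w(0),-2\delta)$. Finally, $w(0)=\theta\cdot\E X$ and $\log\Theta(t\theta)=\int_0^tw$.
\end{proof}

The next lemma shows that no direction is thin. It is the step that needs the normalization by the covariance.

\begin{lemma}\label{lem:cov}
Every eigenvalue of $Q$ is $1+O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector with eigenvalue $q$, and let $f(y)=v\cdot y/\sqrt q$, so that $\E f(X)^2=1$. For $0\le\rho<1$, put
\[
F(\rho)=\E\big[f(X)f(Y)e^{\rho X\cdot Y}\big],\qquad D(\rho)=\E\big[f(X)^2e^{\rho X\cdot Y}\big].
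\]
Since $|X||Y|\le(|X|^2+|Y|^2)/2$, we may expand the exponential:
\[
F(\rho)=\sum_{j\ge0}F_j\rho^j,\qquad F_j=\frac1{j!}\big|\E[f(X)X^{\otimes j}]\big|^2\ge0.
\]
Here $F_0\le\delta^2$ by \eqref{eq:G} at $z=0$, and $F_1=|Qv|^2/q=q$.

Since $\mathcal S$ is a cone, $\rho X\in\mathcal S$. Writing $\E^Y$ for the expectation over $Y$, \eqref{eq:G} at $z=\rho X$ gives
\[
\big|\E^Y[(f(Y)-\rho f(X))e^{\rho X\cdot Y}]\big|\le\delta\big(\E^Ye^{\rho X\cdot Y}\big)^{1/2}\big(\E^Y[(f(Y)-\rho f(X))^2e^{\rho X\cdot Y}]\big)^{1/2}.
\]
Multiply by $|f(X)|$ and take the expectation over $X$. The Cauchy--Schwarz and Minkowski inequalities, with the symmetry between $X$ and $Y$, give
\begin{equation}\label{eq:FD}
|F(\rho)-\rho D(\rho)|\le(1+\rho)\,\delta D(\rho).
\end{equation}

Let $\rho_1=(\ell+2)^{-1/2}$ and $\rho=s\rho_1$ with $0<s\le1$. Under the weight $f(X)^2$, the norm $|X|$ has the $\chi_{\ell+2}$ distribution. From $e^x\ge1+x$ and \eqref{eq:mean},
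\begin{equation}\label{eq:Dlow}
D(\rho)\ge1-\rho\sqrt{\ell+2}\,|\E X|\ge1-s\eta.
\end{equation}
By Lemma \ref{lem:ray}, $\E^Ye^{\rho X\cdot Y}\le e^{\rho^2|X|^2/2+2\delta\rho|X|}\le e^{\rho^2|X|^2+2\delta^2}$. As $2\rho^2\le2/3$,
\[
D(\rho)\le e^{2\delta^2}(1-2\rho^2)^{-(\ell+2)/2}\le e^{2\delta^2+3s^2}.
\]
Moreover, $\delta/\rho\le\sqrt3\,\eta/s$. Hence \eqref{eq:FD} yields
\[
F(\rho)/\rho=1+O(s^2+\eta/s)\qquad\text{for }\eta\le s\le1.
\]
The case $s=1$ gives $F(\rho_1)/\rho_1=O(1)$. Since the coefficients are nonnegative,
\[
0\le\sum_{j\ge2}F_j\rho^{j-1}\le sF(\rho_1)/\rho_1=O(s).
\]
Also $F_0/\rho=O(\eta/s)$. Therefore $q=F_1=1+O(s+\eta/s)$, and we take $s=\sqrt\eta$.
\end{proof}

Until the end of Section \ref{app:combine}, we take $\eta$ so small that $R=Q-I$ satisfies $\|R\|\le1/2$. Then $|\E X|\le2\delta$ by \eqref{eq:mean}.

\begin{lemma}\label{lem:theta}
For $z\in\mathcal S$, we have $|\log\Theta(z)|\le2\delta|z|$ and $|\nabla\Theta(z)|\le\eta\,e^{3\delta|z|}$.
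\end{lemma}

\begin{proof}
Lemma \ref{lem:ray} now gives $|z\cdot\mm(z)|\le2\delta|z|$ on $\mathcal S$, and the first bound follows. By homogeneity,
\[
\int e^{-|\lambda y-z|^2/2}d\nu_0(y)=\lambda^{-\ell}\int e^{-|y-z|^2/2}d\nu_0(y).
\]
Differentiating at $\lambda=1$ gives $\E_z[Y\cdot(Y-z)]=\ell$. Hence $\E_z|Y-z|^2=\ell-z\cdot\mm(z)\le\ell+2\delta|z|$. By \eqref{eq:G}, $|\mm(z)|^2\le\delta^2(\ell+2\delta|z|)\le\eta^2e^{2\delta|z|}$. It remains to use $\nabla\Theta=\Theta\,\mm$.
\end{proof}

\subsection{Lemmas for the Hermite expansion}
Let $H_\alpha$ be the orthonormal Hermite polynomials for the standard Gaussian measure on $\R^{\ell+\kappa}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the norm in $L^2$ of that measure. They satisfy
\begin{equation}\label{eq:hermite}
\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i},\qquad x_i\partial_iH_\alpha=\alpha_iH_\alpha+\partial_i^2H_\alpha.
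\end{equation}
Mehler's formula (see \cite[Chapter 4]{Janson}) states that, for $0\le\rho<1$,
\begin{equation}\label{eq:mehler}
\sum_\alpha\rho^{|\alpha|}H_\alpha(x)H_\alpha(y)=(1-\rho^2)^{-(\ell+\kappa)/2}\exp\Big(\frac{|y|^2}2-\frac{|y-\rho x|^2}{2(1-\rho^2)}\Big).
\end{equation}
On the diagonal, the exponent is $\rho|x|^2/(1+\rho)\le|x|^2/2$. By the Cauchy--Schwarz inequality, the sum of the absolute values of the terms is at most a multiple of $e^{(|x|^2+|y|^2)/4}$. By \eqref{eq:hermite}, and after slightly increasing $\rho$, the same is true of the series differentiated in $x$. This justifies the termwise differentiation and expectations below.

Let
\[
h_j=\sum_{|\alpha|=j}\E[H_\alpha(X)]\,H_\alpha,\qquad a_j=\|h_j\|_2^2.
\]
Then $\E\varphi(X)=\sum_j\langle h_j,\varphi\rangle$ for every polynomial $\varphi$. The first terms are $h_0=1$, $h_1(x)=x\cdot\E X$ and $h_2(x)=\frac12(x^\top Rx-\tr R)$, so
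\[
a_0=1,\qquad a_1=|\E X|^2\le4\delta^2,\qquad a_2=\tfrac12\|R\|_F^2.
\]
Take the expectation of \eqref{eq:mehler} over $y=Y$. The factor $e^{|y|^2/2}$ cancels the weight in the law of $Y$. The substitution $y\mapsto\sqrt{1-\rho^2}\,y$ multiplies $\nu_0$ by $(1-\rho^2)^{\ell/2}$. We obtain the identity
\begin{equation}\label{eq:key}
\sum_{j\ge0}\rho^jh_j(x)=(1-\rho^2)^{-\kappa/2}\,\Theta(tx),\qquad t=\frac{\rho}{\sqrt{1-\rho^2}}.
\end{equation}
From now on, let
\[
\rho_0=(\kappa+1)^{-1/2},\qquad \rho=s\rho_0\ \text{ with }0<s\le1,\qquad A_j=a_j\rho_0^j.
\]
Since $\kappa\ge1$, we have $t\le\sqrt2\rho\le1$ and
\begin{equation}\label{eq:pref}
1+s^2/4\le(1-\rho^2)^{-\kappa/2}\le\sqrt e.
\end{equation}
The lower bound in \eqref{eq:pref} is where non-planarity enters. The values of $\Theta$ now force $A_2$ to be large.

\begin{lemma}\label{lem:large}
If $\eta$ is small enough, then $\sum_{j\ge1}A_j\le1$ and $A_2\ge1/8$.
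\end{lemma}

\begin{proof}
By Lemma \ref{lem:theta}, \eqref{eq:chi} and $\E|X|\le\sqrt\ell$, we have $\E\Theta(tX)=1+O(\eta)$. Since $\E h_j(X)=a_j$, the expectation of \eqref{eq:key} at $x=X$ is
\[
\sum_{j\ge0}A_js^j=(1-\rho^2)^{-\kappa/2}(1+O(\eta)).
\]
At $s=1$, the right side is at most $2$ for small $\eta$. As $A_0=1$, this proves the first claim. The terms with $j\ge3$ then sum to at most $s^3$, and $A_1=O(\eta)$. By \eqref{eq:pref},
\[
A_2s^2\ge s^2/4-s^3-O(\eta).
\]
Taking $s=1/16$ gives $A_2\ge3/16-O(\eta)$.
\end{proof}

The gradient of $\Theta$ forces $A_2$ to be small.

\begin{lemma}\label{lem:small}
If $\eta$ is small enough, then $A_2=O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Put $\psi_j=\E[RX\cdot\nabla h_j(X)]$. Differentiating \eqref{eq:key} gives
\[
\sum_{j\ge1}\psi_j\rho^j=(1-\rho^2)^{-\kappa/2}\,t\,\E[RX\cdot(\nabla\Theta)(tX)].
\]
We have $\E|RX|^2=\tr(R^2Q)\le\frac32\|R\|_F^2$, and $\rho_0\|R\|_F=\sqrt{2A_2}\le\sqrt2$ by Lemma \ref{lem:large}. By Lemma \ref{lem:theta}, \eqref{eq:chi} and the Cauchy--Schwarz inequality,
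\begin{equation}\label{eq:psi}
\sum_{j\ge1}\psi_j\rho^j=O(\eta\rho\|R\|_F)=O(\eta s).
\end{equation}

We estimate the terms on the left. First, $|\psi_1|\le\|R\|\,|\E X|^2=O(\eta)$. Second, $\nabla h_2(x)=Rx$, so $\psi_2=\tr(R^2Q)\ge\frac12\|R\|_F^2=a_2$. Let $j\ge3$. Since $R$ is diagonal, \eqref{eq:hermite} gives
\[
Rx\cdot\nabla h_j=Th_j+\sum_iR_{ii}\partial_i^2h_j,\qquad\text{where }TH_\alpha=\Big(\sum_iR_{ii}\alpha_i\Big)H_\alpha.
\]
The first term is a combination of Hermite polynomials of degree $j$, with norm at most $\frac j2\sqrt{a_j}$. The second is a combination of those of degree $j-2$. Its norm is at most $j\|R\|_F\sqrt{a_j}$, because $\sum_i\|\partial_i^2h_j\|_2^2\le j^2a_j$. Pairing them with $h_j$ and $h_{j-2}$, we obtain
\[
|\psi_j|\rho_0^j\le\frac j2A_j+j\rho_0\|R\|_F\sqrt{A_{j-2}A_j}\le2j.
\]
For $s\le1/2$, \eqref{eq:psi} now gives
\[
A_2s^2\le\psi_2\rho^2\le O(\eta s)+\sum_{j\ge3}2js^j=O(\eta s+s^3).
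\]
We take $s=\sqrt\eta$.
\end{proof}

\subsection{Combining the lemmas}\label{app:combine}
Lemmas \ref{lem:large} and \ref{lem:small} contradict each other when $\eta$ is at most a small absolute constant. This proves $\peak(\nu)\ge c_0/\ell$.

\subsection{The explicit constant in codimension one}
Let $\ell=1$ and $\delta=\eta=500^{-1/2}$. We use only the expansion of $F$ and the estimates \eqref{eq:FD} and \eqref{eq:Dlow}, which hold for all $\eta\le1/2$. Let $q$ be the smallest eigenvalue of $Q$. Since $\tr Q=1$ and $\kappa\ge1$, we have $q\le1/2$ and $\|Q\|\le1-q$.

Write $\theta=X/|X|$ and $\theta'=Y/|Y|$. As $\E|X|^2=1$, we have $\E\theta\theta^\top=Q$ and $\E f(\theta)^2=1$. Let $\lambda_j=(\E|X|^{j+1})^2/j!$. For $j\ge2$,
\[
F_j=\lambda_j\E[f(\theta)f(\theta')(\theta\cdot\theta')^j]\le\lambda_j\E[f(\theta)^2(\theta\cdot\theta')^2]\le\lambda_j(1-q).
\]
Now $\lambda_2=4/\pi$, $\lambda_3=3/2$ and $\lambda_{j+2}/\lambda_j=(j+2)/(j+1)$. Hence $\lambda_j\le\frac43(\frac65)^{j-2}$, and $\sum_{j\ge2}\lambda_j4^{-j}<0.12$. It follows that
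\[
F(1/4)\le\delta^2+q/4+0.12(1-q)\le0.187.
\]
On the other hand, \eqref{eq:FD} and \eqref{eq:Dlow}, with $s=\sqrt3/4$, give
\[
F(1/4)\ge\Big(\frac14-\frac{5\delta}4\Big)\Big(1-\frac\delta2\Big)>0.188.
\]
This contradiction proves $\peak(\nu)\ge1/500$. \qed

\section{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}
We show that, seen from one of its points, the Simons cone looks like a flat space with a slowly varying density. Let $e=(e_1,e_1)/\sqrt2\in\mathcal C$.

\begin{lemma}\label{lem:J}
Let $\theta$ be uniform on the intersection of $\mathcal C$ with the unit sphere. Then $e\cdot\theta$ has a density proportional to $(1-x^2)^{(\ell-3)/2}J(x)$ on $[-1,1]$, where $J>0$, $\log J$ is $1$-Lipschitz, and $\max J\le2\min J$.
\end{lemma}

\begin{proof}
We have $\theta=(\omega,\omega')/\sqrt2$, with $\omega,\omega'$ independent and uniform on $S^{h-1}$. Put $x=e\cdot\theta=(\omega_1+\omega_1')/2$ and $w=(\omega_1-\omega_1')/2$. The density of $x$ is proportional to
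\[
\int_0^{1-|x|}\big[(1-(x+w)^2)(1-(x-w)^2)\big]^{(h-3)/2}dw.
\]
The bracket equals $(1-x^2)^2-2w^2(1+x^2)+w^4$, which decreases from $(1-x^2)^2$ to $0$. Write it as $(1-x^2)^2(1-\xi^2)$ with $0\le\xi\le1$. Solving for $w$ gives
\[
w=\frac{(1-x^2)\,\xi}{\Lambda_\xi(x)},\qquad \Lambda_\xi(x)=\sqrt{\frac{1+\xi}2+\frac{1-\xi}2x^2}+\sqrt{\frac{1-\xi}2+\frac{1+\xi}2x^2}.
\]
Integrate by parts in $\xi$. The boundary terms vanish since $h\ge4$, and the density is proportional to
\[
(1-x^2)^{h-2}J(x),\qquad J(x)=\int_0^1\frac{\xi^2(1-\xi^2)^{(h-5)/2}}{\Lambda_\xi(x)}\,d\xi.
\]
Here $h-2=(\ell-3)/2$. The properties of $J$ follow from $1\le\Lambda_\xi\le2$ and $|\Lambda_\xi'(x)|\le\Lambda_\xi(0)\le\Lambda_\xi(x)$.
\end{proof}

By the symmetries of $\nu$, it suffices to bound $B_\nu(z,1)$ for $z=(te,0)$ with $t\ge0$. Consider the group generated by $O(h-1)\times O(h-1)\times O(d-\ell)$ and the exchange of $a$ and $b$. It preserves $\nu$ and $z$, and its fixed vectors are the multiples of $(e,0)$. Thus the local mean is parallel to $(e,0)$, and this vector is an eigenvector of the local second moment matrix. The supremum in \eqref{eq:Bnu} is therefore attained at $v=(e,0)$.

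For this $v$, the integrands in \eqref{eq:Bnu} and the ball depend on $y\in\mathcal C$ only through $|y|$ and $e\cdot y$. By Lemma \ref{lem:J}, we may replace the surface measure of $\mathcal C$ by $J(e\cdot y/|y|)\,dy$ on $\R^\ell$, where $e$ now denotes a unit vector of $\R^\ell$. Write $y=(t+u)e+y'$ with $y'\perp e$. Let $\E$ be the average over the unit ball $\{u^2+|y'|^2+|y''|^2\le1\}$ of $\R\times\R^{\ell-1}\times\R^{d-\ell}$ with the weight $J$. Then $B_\nu(z,1)=(\E u)^2/\E u^2$.

The derivative of $e\cdot y/|y|$ in $u$ is at most $1/|y'|$ in absolute value. Hence the weights $J_\pm$ at the points $(\pm u,y',y'')$ satisfy
\[
\frac{|J_+-J_-|}{J_++J_-}\le\frac12\Big|\log\frac{J_+}{J_-}\Big|\le\frac{|u|}{|y'|}.
\]
Pairing $u$ with $-u$ gives $|\E u|\le\E[u^2/|y'|]$. By the Cauchy--Schwarz inequality, $B_\nu(z,1)\le\E[u^2/|y'|^2]$. Removing the weight costs a factor of at most $2$. The function $u^2/|y'|^2$ is homogeneous of degree zero, so its unweighted average equals its Gaussian average, which is $1/(\ell-3)$. This proves (2).

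It remains to check $\gamma(d,\ell)\le6/\ell$. For $\ell\le6$, use any crease and $\peak\le1$. For $\ell\ge7$, apply (2) with the odd number among $\ell$ and $\ell-1$, which gives $\gamma(d,\ell)\le2/(\ell-4)\le6/\ell$. \qed

\section{Proof of Theorem \ref{thm:corner}}\label{app:corner}
(1) For a half-space, the best $v$ is the normal by symmetry, and the value is $b_d$. In general, let $X$ be a standard Gaussian vector conditioned to lie in $\Gamma$. In polar coordinates, the quotient in \eqref{eq:Bnu} at $z=0$ equals $(\E\,v\cdot X)^2/\E(v\cdot X)^2$ times a factor depending only on $d$. The Gaussian quotient for a half-space is $2/\pi$. So it suffices to find $v$ for which it exceeds $2/\pi$ whenever $\Gamma$ is not a half-space.

Let $\Gamma^*=\{v:v\cdot y\ge0\text{ for all }y\in\Gamma\}$. This cone meets the interior of $\Gamma$. Otherwise, a separating vector $w\ne0$ would be nonnegative on $\Gamma$ and nonpositive on $\Gamma^*$, giving $w\cdot w\le0$. Choose a unit vector $v$ in the intersection, and put $\Gamma_1=\{y'\perp v:v+y'\in\Gamma\}$. The variable $T=v\cdot X$ has a density $g(t)$ proportional to $a(t)e^{-t^2/2}$ on $(0,\infty)$, where $a(t)$ is the Gaussian measure of $t\Gamma_1$ in $v^\perp$. Since $\Gamma_1$ is a convex neighborhood of $0$, the function $a$ is positive, nondecreasing, and tends to $1$. It is log-concave, because marginals of log-concave functions are log-concave \cite{Prekopa}.

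We finish with a standard sign change argument, as in \cite{KPB}. Since $a$ is nondecreasing, $\E T=\sigma\sqrt{2/\pi}$ for some $\sigma\ge1$. Let $g_\sigma$ be the density of $\sigma|Z|$, with $Z$ standard normal. Then $g-g_\sigma$ integrates to zero against $1$ and $t$, and $\log(g/g_\sigma)$ is concave.

If $g=g_\sigma$, the boundedness of $a$ forces $\sigma=1$ and $a\equiv1$, so $\Gamma$ is a half-space. Otherwise, $\{g>g_\sigma\}$ is a nonempty interval $(t_1,t_2)$. We have $t_2<\infty$, since $\int(t-t_1)(g-g_\sigma)\,dt=0$. Therefore
\[
\E T^2-\sigma^2=\int_0^\infty(t-t_1)(t-t_2)(g-g_\sigma)\,dt<0,
\]
and $(\E T)^2/\E T^2>2/\pi$.

(2) Neither $\Gamma$ nor its complement in $V$ is null, so the reduced boundary of $\Gamma$ is not empty. By De Giorgi's theorem \cite[Section 5.7]{EG}, at each of its points $z$ the sets $(\Gamma-z)/r$ converge in $L^1_{loc}$ to a half-space as $r\to0$. Thus $z\in\supp\nu$ and $B_\nu(z,r)\to b_d$.

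(3) By linear independence, there is $v\in L^\perp$ with $v\cdot e_i=1$ for all $i$. Then $v\cdot y=\dist(y,L)$ on $\supp\nu$, and the quotient in \eqref{eq:Bnu} for $v/|v|$ equals $b_d$. Conversely, let $\nu_i$ be the $i$-th term of $\nu$ restricted to $\Ball(0,1)$. For every $v$, the half-space case gives
\[
\Big|\int v\cdot y\,d\nu_i\Big|\le\Big(b_d\,\nu_i(\R^p)\int(v\cdot y)^2d\nu_i\Big)^{1/2}.
\]
Summing over $i$ and applying the Cauchy--Schwarz inequality gives $B_\nu(0,1)\le b_d$. \qed

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}
\subsection{A lemma for the variance analysis}
Let $\mu_n=\frac1n\sum_{i=1}^n\delta_{z_i}$.

\begin{lemma}\label{lem:emp}
Almost surely, the following holds for every sequence $x_n\in M$. If $\epsilon^{-d}\mu(x_n+\epsilon\,\cdot)$ converges vaguely along a subsequence, then $\epsilon^{-d}\mu_n(x_n+\epsilon\,\cdot)$ converges to the same limit along it.
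\end{lemma}

\begin{proof}
Fix positive integers $i,j$, and divide $\R^p$ into half-open cubes of side $\epsilon/i$. For each cube $E$, Bernstein's inequality shows that
\begin{equation}\label{eq:cube}
|\mu_n(E)-\mu(E)|\le(\mu(E)+\epsilon^d)/j
\end{equation}
fails with probability at most $2\exp(-n\epsilon^d/(3j^2))$. The number of cubes meeting $M$ is at most polynomial in $n$. By the Borel--Cantelli lemma, almost surely, for all $i,j$, \eqref{eq:cube} holds for all cubes once $n$ is large.

Given a continuous test function of compact support, approximate it by a function that is constant on the rescaled cubes. The number of cubes involved is bounded in terms of $i$, $p$ and the support. Letting $n\to\infty$, then $j\to\infty$, and then $i\to\infty$ proves the claim.
\end{proof}

We work on the event of Lemma \ref{lem:emp}. We also use two properties of a $d$-cone $\nu$. Every sphere is $\nu$-null, because a ray from the origin meets it in at most two points. For $z\in\supp\nu$, the function $r\mapsto\nu(\Ball(z,r))$ is strictly increasing, because the support contains a ray through $z$.

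\subsection{Every singular point is detected}
Let $x\in\Sigma$ have a tangent cone $\nu$ as in Assumption \ref{ass}(2). By Theorem \ref{thm:main}(1) and Theorem \ref{thm:corner}(2), $\peak(\nu)>\tau$. Choose $z$, $r$ and $v$ for which the quotient in \eqref{eq:Bnu} exceeds $\tau$. After a dilation of $(z,r)$, we may assume $r=1$ in the $\epsilon$-radius ball scheme, and $\nu(\Ball(z,r))=1$ in the KNN scheme.

By Lemma \ref{lem:emp}, $\epsilon^{-d}\mu_n(x+\epsilon\,\cdot)\to\nu$. Since $z\in\supp\nu$, there are indices $k=k(n)$ with $(z_k-x)/\epsilon\to z$. The radius of the neighborhood of $z_k$, divided by $\epsilon$, tends to $r$. In the KNN scheme, this follows from $K=n\epsilon^d$ and the two properties above. Hence
\[
\frac{N_k}{n\epsilon^d},\qquad\frac1{n\epsilon^{d+1}}\sum_jv\cdot(z_{k,j}-z_k),\qquad\frac1{n\epsilon^{d+2}}\sum_j(v\cdot(z_{k,j}-z_k))^2
\]
converge to the corresponding integrals in \eqref{eq:Bnu}, while $c/(n\epsilon^{d+2})\to0$. By \eqref{eq:var}, $B_k>\tau$ for large $n$, so $\dist(x,\widehat\Sigma_n)\to0$. Such points $x$ are dense in the compact set $\Sigma$, and therefore $\sup_{x\in\Sigma}\dist(x,\widehat\Sigma_n)\to0$.

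\subsection{No regular point is detected}
Suppose that, along a subsequence, there are points $z_k\in\widehat\Sigma_n$ which stay away from $\Sigma$. By compactness, we may assume $z_k\to x\in M\setminus\Sigma$. By Assumption \ref{ass}(1) and Lemma \ref{lem:emp},
\[
\epsilon^{-d}\mu_n(z_k+\epsilon\,\cdot)\to P(x)\Haus^d|_{T_xM}.
\]
In both schemes, $N_k/(n\epsilon^d)$ and the radius of the neighborhood divided by $\epsilon$ have positive finite limits.

Let $W$ be uniform on the vectors $(z_{k,j}-z_k)/\epsilon$. Use the superscripts $\parallel$ and $\perp$ for the components tangent and normal to $M$ at $z_k$. The convergence above gives $\E W^\parallel\to0$, and $\E(v\cdot W^\parallel)^2\ge a^2|v^\parallel|^2$ for some $a>0$, all $v$ and all large $n$. Since $M$ is $C^2$ near $x$, we also have $|W^\perp|\le C\epsilon$ for some constant $C$.

For a unit vector $v$, put
\[
\Delta(v)=\Big(\E(v\cdot W)^2+\frac{c}{N_k\epsilon^2}\Big)^{1/2},
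\]
so that $\sqrt{B_k}=\max_{|v|=1}|\E\,v\cdot W|/\Delta(v)$. The term $c/(N_k\epsilon^2)$ has order exactly $\epsilon$, so $C\epsilon=o(\Delta(v))$ uniformly in $v$. By Minkowski's inequality, $a|v^\parallel|\le\Delta(v)+C\epsilon\le2\Delta(v)$ for large $n$. Therefore
\[
|\E\,v\cdot W|\le|v^\parallel|\,|\E W^\parallel|+C\epsilon=o(\Delta(v))
\]
uniformly in $v$. Thus $B_k\to0$, which contradicts $B_k>\tau$. \qed

\end{document}
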